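# Kernelized Bandits at High Confidence: Minimax Lower and Upper Bounds with the Exact Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of kernelized bandits with a Matérn kernel of smoothness $\nu$ in dimension $d$ is known to grow like $T^{(\nu+d)/(2\nu+d)}$. The known upper and lower bounds differ by constants and, in general, by logarithms. We determine the leading term exactly for guarantees that hold with probability $1-\delta$.

The learner receives noisy values of a function whose norm in the reproducing kernel Hilbert space is at most $B$. We allow every $\nu>0$ and every $d$, and we let $\delta\to0$ at any speed such that $\ln(1/\delta)=o(T)$.

We prove that the minimax regret is $(1+o(1))\,C\,T^{(\nu+d)/(2\nu+d)}(\ln(1/\delta))^{\nu/(2\nu+d)}$, with $C$ in closed form. It is attained by Pool-and-Split, an index policy that pools the observations of a whole cell until they show that the function is not flat there. The same constant governs the optimization error, and underestimating $B$ costs only an explicit constant factor.

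## 1. Introduction

Kernelized bandits, also called Gaussian process bandits, model the optimization of an unknown function from noisy evaluations (Srinivas et al., 2010). The function is assumed to have bounded norm in a reproducing kernel Hilbert space (RKHS). Matérn kernels are a common choice, because their parameter $\nu$ controls the smoothness.

The basic question is how much regret the best algorithm must incur. Scarlett et al. (2017) proved a lower bound of order $T^{(\nu+d)/(2\nu+d)}$, and Cai and Scarlett (2021) added the dependence on the failure probability $\delta$. Several algorithms match these bounds up to logarithms. To our knowledge, the leading constant has remained open for every $\nu$ and $d$.

Two obstacles stand in the way. First, elimination methods require confidence intervals that hold at every point, while the lower bound pays for an error at a single point. Second, the most accurate estimate of a function value uses samples from a whole neighbourhood, and these samples can be expensive in regret. We remove the first obstacle by requiring optimism only at the maximizer. We remove the second by showing that every function in the ball is nearly constant, relative to its gap, on almost all neighbourhoods of the relevant size.

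For example, take the kernel $e^{-|x-y|/\ell}$ on $[0,1]$ and noise variance $\sigma^2$. We show that the smallest regret that can be guaranteed with probability $1-\delta$ is
$$(1+o(1))\,\sqrt{2\sigma B}\,\Big(\frac{\ln(1/\delta)}{\ell}\Big)^{1/4}T^{3/4}.$$

**Our contributions.**

(i) **Lower bound.** We prove a lower bound with a closed-form constant, valid for all policies (Theorem 1).

(ii) **Algorithm.** We introduce Pool-and-Split, whose pooled index is a cell average plus an explicit bonus (Section 5).

(iii) **Regret upper bound.** Its regret matches the lower bound up to a factor $1+o(1)$, for all $\nu$ and $d$ (Theorem 2 and Corollary 3).

(iv) **Robustness to misspecification.** If the norm bound is too small, the rate is unchanged and we bound the constant explicitly (Theorem 4).

(v) **Extension to optimization error.** We find the exact minimax error of a final recommendation (Theorem 5).

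**Outline.** Section 2 reviews earlier results and Section 3 gives the model. Sections 4 to 6 contain the lower bound, the algorithm and its guarantee. Sections 7 and 8 treat a misspecified norm and the optimization error. Section 9 lists remaining questions. All proofs are in the appendices.

## 2. Related work and context

Table 1 compares results for Matérn kernels. Here $\theta=(\nu+d)/(2\nu+d)$, and $\gamma_T$ is the maximum information gain.

*Table 1: Regret bounds for Matérn kernels.*

| Work | Smoothness | Type | Precision |
|---|---|---|---|
| Chowdhury and Gopalan (2017) | all $\nu$ | upper, $\tilde O(\gamma_T\sqrt T)$ | a power of $T$ |
| Li and Scarlett (2022) | all $\nu$ | upper, $\tilde O(T^\theta)$ | logarithms |
| Cai and Scarlett (2021) | all $\nu$ | lower | a constant factor |
| Ma and Scarlett (2026) | $\nu<2$ | minimax order | a constant factor |
| **This paper** | **all $\nu$** | **upper and lower, $\delta\to0$** | **$1+o(1)$** |

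**Kernelized bandits.** The standard analyses of GP-UCB give regret $\tilde O(\gamma_T\sqrt T)$ (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). Staged and batched methods reach $\tilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013; Salgia et al., 2021; Li and Scarlett, 2022). With the bound of Vakili et al. (2021) on $\gamma_T$, this gives the optimal exponent.

**Local methods.** Janz et al. (2020) partition the domain and fit one model per cell. Liu et al. (2021) run an optimistic rule over cells, each of which holds a misspecified linear bandit with polynomial features. We use this architecture too. Our local routine is phased elimination under misspecification (Lattimore et al., 2020), with the barycentric spanners of Awerbuch and Kleinberg (2008). That routine loses a constant factor, so we confine it to a vanishing fraction of the domain.

**Pooling biased observations.** Magureanu et al. (2014) combine observations of neighbouring arms in one index for Lipschitz bandits. For an index that includes biased historical data, Prevost et al. (2026) show that the bias bound is needed on one side only, and only at the best arm. They handle a bound that is too small by comparing indices with a level below the optimum. We use both devices in Lemmas 9 and 10.

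**Exact constants.** Optimal recovery gives exact constants in nonparametric estimation and testing (Korostelev, 1993; Donoho, 1994; Lepski and Tsybakov, 2000). Our extremal function is the one used for Sobolev classes by Tsybakov (1998) and Klemelä and Tsybakov (2001). In those problems the design is fixed and sampling causes no regret. For finitely many unrelated arms, Hassidim et al. (2020) find the exact cost of selecting a nearly optimal arm by an elimination algorithm.

**Closest related work.** The lower bound of Cai and Scarlett (2021) has the right dependence on $T$, $\delta$, $B$ and $\sigma$, as our upper bound confirms. Ma and Scarlett (2026) identify the minimax order up to constant factors for several kernels, including Matérn kernels with $\nu<2$.

**Gap with the literature.** None of these works identifies a leading constant for kernelized bandits. We also know of no earlier upper bound that matches the lower bound of Cai and Scarlett (2021), without extra logarithms, for all $\nu$.

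## 3. Problem formulation

### 3.1 Classical setting

The domain $\mathcal X\subset\mathbb R^d$ is compact, has volume $|\mathcal X|>0$, and has a boundary of Lebesgue measure zero. The kernel is
$$k(x,y)=(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi .$$
We assume that $S$ is even, continuous and positive, and that for some $\nu>0$ and $c>0$,
$$|\xi|^{2s}S(\xi)\to c\quad\text{as }|\xi|\to\infty,\qquad s:=\nu+d/2. \tag{1}$$
The Matérn kernel with smoothness $\nu$ and lengthscale $\ell$ satisfies (1), since
$$S(\xi)=c\Big(\frac{2\nu}{\ell^2}+|\xi|^2\Big)^{-s},\qquad c=(4\pi)^{d/2}\,\frac{\Gamma(s)}{\Gamma(\nu)}\Big(\frac{2\nu}{\ell^2}\Big)^{\nu}.$$

The RKHS $\mathcal H$ consists of the continuous $f\in L^2(\mathbb R^d)$ with
$$\|f\|^2:=(2\pi)^{-d}\int|\hat f(\xi)|^2/S(\xi)\,d\xi<\infty,\qquad \hat f(\xi):=\int f(x)e^{-i\xi\cdot x}dx.$$
Every function in the RKHS on $\mathcal X$ extends to $\mathcal H$ with the same norm, so we work in $\mathcal H$. Also $\sup|f|\le\|f\|\sqrt{k(0,0)}$. See Wendland (2005, Chapter 10) for these facts.

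At round $t\le T$, the learner selects $x_t\in\mathcal X$ and observes $Y_t=f(x_t)+\zeta_t$. The noise is $\sigma$-sub-Gaussian: given the past and $x_t$, the expectation of $e^{\lambda\zeta_t}$ is at most $e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The learner may finally recommend a point $\hat x\in\mathcal X$. With $f^*:=\max_{\mathcal X}f$, the regret and the optimization error are
$$R_T:=\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad \mathrm{Err}_T:=f^*-f(\hat x).$$

### 3.2 High-confidence setting

The learner knows $k,\mathcal X,B,\sigma,T$ and $\delta$, and may randomize. The minimax regret is
$$R^*(T,\delta):=\inf\big\{r:\ \text{some policy has }\mathbb P_f(R_T>r)\le\delta\text{ for all }\|f\|\le B\big\},$$
where the noise is independent $\mathcal N(0,\sigma^2)$. We define $\mathrm{Err}^*(T,\delta)$ in the same way. Our upper bounds hold for all $\sigma$-sub-Gaussian noise.

**Asymptotic convention.** Put $\Lambda:=\ln(1/\delta)$. All limits are taken as $\min\{\Lambda,T/\Lambda\}\to\infty$, with the other parameters fixed. A statement holds *eventually* if it holds once this minimum exceeds a threshold that does not depend on $f$, the noise law or the policy. This covers $\delta=1/T$, as well as $\delta$ decreasing arbitrarily slowly.

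**The critical scales.** Define
$$\alpha:=\frac d{2\nu+d},\qquad \theta:=\frac{1+\alpha}2=\frac{\nu+d}{2\nu+d},\qquad \tau:=\frac{2\sigma^2|\mathcal X|\Lambda}{T},$$
$$G:=\frac{\pi\alpha}{(4\pi)^{d/2}\,\Gamma(1+d/2)\,\sin(\pi\alpha)}.$$
The height $h$ and the width $w$ are the positive solutions of
$$(1-\alpha)h^2w^d=G\tau,\qquad \alpha h^2=cGB^2w^{2\nu}. \tag{2}$$
Both tend to zero, and
$$\boxed{\,h=\sqrt G\,\Big(\frac{cB^2}{\alpha}\Big)^{\alpha/2}\Big(\frac{2\sigma^2|\mathcal X|\ln(1/\delta)}{(1-\alpha)\,T}\Big)^{\nu/(2\nu+d)}.} \tag{3}$$

## 4. Lower bound

### 4.1 Lower bound up to constants

For Matérn kernels on the unit cube, Cai and Scarlett (2021) prove a lower bound of order $B^\alpha(\sigma^2\Lambda)^{1-\theta}T^\theta$, which is the order of $hT$. They hide a bump in one of many disjoint regions.

### 4.2 Lower bound with the exact constant

To obtain the constant, we optimize the shape of the bump and allow all of its translates.

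**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let the noise be independent $\mathcal N(0,\sigma^2)$. Eventually, for every policy and recommendation rule, there is an $f$ with $\|f\|\le B$ such that*
$$\mathbb P_f\big(R_T\ge(1-\varepsilon)hT\ \text{ and }\ \mathrm{Err}_T\ge(1-\varepsilon)h\big)>\delta.$$

The proof is in Appendix D.

**Meaning of the two scales.** The bump has height about $h$ and width $w$. The second equation in (2) says that it uses the whole norm budget. The first says that, under uniform sampling, the noise hides it with probability about $\delta$.

## 5. Algorithm Pool-and-Split

The algorithm has one tuning parameter, an integer $M\ge2$. It maintains a collection of *units*. Each unit is responsible for a part of $\mathcal X$, uses only its own observations, and has an index that starts at $+\infty$.

### 5.1 Phased elimination on a small cube

Let $\mathcal P$ be the space of polynomials of total degree less than $q:=\lceil s\rceil$, and let $p$ be its dimension. Set
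$$\eta:=hM^{-\nu/2},\qquad J:=\lceil\log_2(1/\eta)\rceil,$$
$$r_j:=3p\,(2^{-j}+\eta),\qquad n_j:=\big\lceil2\sigma^24^j(2\Lambda+|j-J|)\big\rceil .$$

A **local unit** on a closed cube $E$ starts with the active set $A_1:=E\cap\mathcal X$. Its $j$-th step is as follows.

1. Choose at most $p$ points $z_i\in A_j$ and continuous functions $a_i:A_j\to[-1,1]$ such that $P(x)=\sum_ia_i(x)P(z_i)$ for all $P\in\mathcal P$ and $x\in A_j$. These exist by Lemma 8.
2. Pull each $z_i$ for $n_j$ consecutive rounds, and let $\bar Y_i$ be its average reward. Put $f_j(x):=\sum_ia_i(x)\bar Y_i$.
3. Set the index to $\max_{A_j}f_j+r_j$, and set $A_{j+1}:=\{x\in A_j:f_j(x)\ge\max_{A_j}f_j-2r_j\}$.

### 5.2 Algorithm Pool-and-Split

The *cells* are the closed cubes of the lattice $M^2w\,\mathbb Z^d$ that meet $\mathcal X$. For a cell $Q$, let $Q^+$ be the concentric cube of side $(M^2+2M)w$. Call $Q$ *inner* if $Q^+\subset\mathcal X$. Its grid is
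$$Z_Q:=Q^+\cap\tfrac wM\mathbb Z^d,\qquad m:=|Z_Q|=(M^3+2M^2+1)^d.$$
Uniform sampling would give about $\bar n$ pulls to each grid point. This number and the bonus $b_n$ are
$$\bar n:=\frac{Tw^d}{M^d|\mathcal X|},\qquad b_n:=\theta h+(1-\theta)h\,\frac{\bar n}{n}.$$

One step of the **pooled unit** of an inner cell $Q$ pulls each point of $Z_Q$ once. After $n$ steps, let $\bar Y_z$ be the average reward at $z$, and let $\bar Y_Q$ be the average of these $m$ numbers. The unit tests whether
$$\max_z\bar Y_z-\min_z\bar Y_z\le b_n/M. \tag{4}$$

To *split* $Q$ is to remove its pooled unit, if it has one, and divide $Q$ into $M^{3d}$ closed cubes of side $w/M$. Each of these cubes that meets $\mathcal X$ receives a local unit.

> **Algorithm 1: Pool-and-Split**
>
> 1. Compute $h$ and $w$ from (2).
> 2. Create a pooled unit for every inner cell, and split every other cell.
> 3. Until $T$ rounds have been played:
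>    - Run one step of a unit with the largest index.
>    - If this was step $n$ of the pooled unit of $Q$, set its index to $\bar Y_Q+b_n$ when (4) holds. Otherwise split $Q$.

No kernel estimator is computed. When (4) holds, any weighted average of the $\bar Y_z$ with weights of bounded absolute sum is close to $\bar Y_Q$. The optimal weights are therefore needed only in the analysis.

## 6. Regret upper bound

**Theorem 2.** *For every $\varepsilon>0$ there is an $M_0$ such that, for each fixed $M\ge M_0$, Pool-and-Split eventually satisfies*
$$\mathbb P_f\big(R_T\le(1+\varepsilon)hT\big)\ge1-\delta\qquad\text{for all }\|f\|\le B.$$

This is the case $\rho=1$ of Theorem 4 below.

**Comparison with the lower bound.** Since $\varepsilon$ is arbitrary, Theorems 1 and 2 give our main result.

**Corollary 3.** *For every $d\ge1$, every $\nu>0$ and every kernel satisfying (1),*
$$R^*(T,\delta)=(1+o(1))\,hT,$$
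*where $h$ is given by (3).*

**Comparison with earlier upper bounds.** The bound contains no factor $\ln T$. For each $\varepsilon>0$ and each sufficiently small fixed $\delta$, the ratio $R^*(T,\delta)/(hT)$ lies in $[1-\varepsilon,1+\varepsilon]$ for all large $T$. By monotonicity in $\delta$, we get $R^*(T,\delta)=O(T^\theta)$ for every fixed $\delta\in(0,1)$ and every $\nu$.

## 7. Robustness to misspecification of $B$

A valid norm bound may be hard to obtain. Suppose that the algorithm is run with $B$, while the true norm may be as large as $\rho B$.

**Theorem 4.** *For every $\rho\ge1$ and $\varepsilon>0$ there is an $M_0$ such that, for each fixed $M\ge M_0$, Pool-and-Split eventually satisfies*
$$\mathbb P_f\Big(R_T\le\big(1-\theta+\theta\rho^{d/(\nu+d)}+\varepsilon\big)hT\Big)\ge1-\delta\qquad\text{for all }\|f\|\le\rho B.$$

The proof is in Appendix B.

**Size of the loss.** By Corollary 3, the best guarantee with knowledge of $\rho$ is $(1+o(1))\rho^\alpha hT$. Since $\alpha=\theta d/(\nu+d)$, the two constants agree to first order at $\rho=1$. For $\nu=5/2$, $d=2$ and $\rho=2$, they are about $1.232$ and $1.219$.

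## 8. Extension to optimization error

Recommending a random past action does not preserve both the constant and the confidence. A short tournament among past actions does.

**Theorem 5.** *Under the assumptions of Corollary 3, $\mathrm{Err}^*(T,\delta)=(1+o(1))\,h$.*

The proof is in Appendix C. Thus, in the worst case and to first order, a learner that explores at no cost ends with an error equal to the optimal average regret.

## 9. Conclusion

We have determined the leading term of the minimax regret and optimization error at high confidence, for all stationary kernels satisfying (1).

Three questions remain. First, we do not obtain the constant for expected regret, or for a fixed moderate $\delta$, since our argument relies on large deviations. Second, the results are asymptotic and the grids grow quickly with $M$. We make no claim of practical efficiency, and a simpler algorithm with the same constant would be useful. Third, the squared exponential kernel does not satisfy (1), and our argument does not cover it.

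## Appendix A. Useful lemmas

We need three known results. The first is Ville's inequality for the usual exponential supermartingale.

**Lemma 6** (see Howard et al., 2020). *Let each $g_t$ be bounded and determined by the past and $x_t$. For all $\lambda,y>0$,*
$$\mathbb P\Big(\exists t:\ \sum_{i\le t}g_i\zeta_i\ge\frac{\lambda\sigma^2}2\sum_{i\le t}g_i^2+\frac y\lambda\Big)\le e^{-y}.$$

**Lemma 7** (from Dupont and Scott, 1980). *There is a $C_0$, depending only on $k$, with the following property. For every $f\in\mathcal H$ and every family of axis-parallel cubes $U$ of side $r$ with disjoint interiors,*
$$\sum_U\Big(\min_{P\in\mathcal P}\max_U|f-P|\Big)^2\le C_0^2\,r^{2\nu}\|f\|^2.$$

The cited result is the Bramble–Hilbert inequality $\min_{P\in\mathcal P}\|f-P\|_{H^s}\le C|f|_{H^s}$ on the unit cube, for integer and fractional $s$. Here $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. Since $s>d/2$, Sobolev embedding and scaling give $\min_P\max_U|f-P|\le Cr^{\nu}|f|_{H^s(U)}$. The squared seminorms sum to at most $|f|^2_{H^s(\mathbb R^d)}$. This is at most a constant times $\int|\xi|^{2s}|\hat f|^2$, and hence a constant times $\|f\|^2$, because $|\xi|^{2s}S(\xi)$ is bounded.

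**Lemma 8** (Awerbuch and Kleinberg, 2008). *A compact subset of $\mathbb R^p$ contains a basis of its linear span in which all of its elements have coordinates in $[-1,1]$.*

Section 5.1 applies this to the vectors of monomials of the points of $A_j$. The coordinates $a_i$ are continuous, so every $A_j$ is compact and nonempty.

We also use three integrals. For $\chi_*(\xi):=1/(1+|\xi|^{2s})$,
$$(2\pi)^{-d}\!\int\chi_*=G,\qquad(2\pi)^{-d}\!\int|\xi|^{2s}\chi_*^2=\alpha G,\qquad(2\pi)^{-d}\!\int\chi_*^2=(1-\alpha)G. \tag{5}$$
The first follows from polar coordinates and $\int_0^\infty(1+u^{1/\alpha})^{-1}du=\pi\alpha/\sin(\pi\alpha)$. For the second, differentiate $(2\pi)^{-d}\int(1+\gamma|\xi|^{2s})^{-1}d\xi=\gamma^{-\alpha}G$ at $\gamma=1$. The third is the difference of the first two.

## Appendix B. Proof of Theorem 4

Fix $\rho\ge1$ and $\varepsilon\in(0,1)$. We prove the theorem with $3\varepsilon$ in place of $\varepsilon$. Throughout, $M$ is fixed and large enough in terms of $\rho$, $\varepsilon$ and the model. The notation $O$, $o$ and $\asymp$ may depend on $M$, and it is uniform over $\|f\|\le\rho B$.

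Put $F:=\rho B\sqrt{k(0,0)}$, so that $|f|\le F$. Let $N$ be the number of cells. Then $N\sim|\mathcal X|/(M^2w)^d\to\infty$, and (2) gives
$$(1-\theta)h^2\bar n=\sigma^2G\Lambda M^{-d},\qquad hT\asymp N\Lambda/h. \tag{6}$$
We compare all indices with the level
$$f^\dagger:=f^*-\big(\theta(\rho^{d/(\nu+d)}-1)+\varepsilon\big)h,$$
which satisfies $0\le f^*-f^\dagger\le\rho h$. Let $\Omega$ be the event that every selected unit has index at least $f^\dagger$ when it is selected.

For a completed step $j$ of a local unit, let $\bar\zeta_i$ be the average noise at $z_i$, and put
$$D_j:=\sum_i\big(|\bar\zeta_i|-2^{-j}-\eta\big)_+ .$$
By Lemma 7, $f$ is within $C_0\rho B(w/M)^\nu$ of some $P\in\mathcal P$ on the unit's cube. By (2), this is at most $\eta$ when $M$ is large. Hence $|f_j-f|\le(p+1)\eta+\sum_i|\bar\zeta_i|$ on $A_j$, and so
$$|f_j(x)-f(x)|\le r_j+D_j\qquad(x\in A_j). \tag{7}$$

Let $\Xi$ be the sum of $n_jD_j$ over all completed steps of all local units. Let $N_{\rm loc}$ be the number of local units created. Let $\mathcal T$ be the set of rounds played by pooled units.

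**Lemma 9.** *Eventually, on $\Omega$,*
$$R_T\le T(f^*-f^\dagger)+\theta hT+(1-\theta)(1+3/M)^dhT+O(N_{\rm loc}\Lambda/h)+V,$$
*where*
$$V:=mN\Big(2F+\max_{t\le T}|\zeta_t|\Big)+\sum_{t\in\mathcal T}\zeta_t+8p\,\Xi.$$

The next three lemmas control the event and the last two terms.

**Lemma 10.** *Eventually, $\mathbb P(\Omega)\ge1-\delta/4$.*

**Lemma 11.** *There is a deterministic $N'=o(N)$ such that, eventually, $\mathbb P(\Omega\cap\{N_{\rm loc}>N'\})\le\delta/8$.*

**Lemma 12.** *There is a deterministic $V'=o(hT)$ such that, eventually, $\mathbb P(V>V')\le3\delta/8$.*

*Proof of Theorem 4.* Take $M$ large enough that $(1+3/M)^d\le1+\varepsilon$. By the four lemmas and (6), with probability at least $1-\delta$,
$$\frac{R_T}{hT}\le\theta\big(\rho^{d/(\nu+d)}-1\big)+\varepsilon+\theta+(1-\theta)(1+\varepsilon)+o(1).$$
Eventually this is at most $1-\theta+\theta\rho^{d/(\nu+d)}+3\varepsilon$. ∎

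### B.1 Proof of Lemma 9

Write $R_T=T(f^*-f^\dagger)+\sum_t(f^\dagger-f(x_t))$. We bound the sum unit by unit.

*Pooled units.* Suppose that the unit of $Q$ begins exactly $n+1$ steps. If $n\ge1$, it was selected after step $n$, so $f^\dagger-\bar Y_Q\le b_n$ at that time. The sum of $f^\dagger-Y_t$ over its first $n$ steps is therefore at most
$$mn\,b_n=\theta h\,mn+(1-\theta)h\,m\bar n.$$
Its last step adds at most $m(2F+\max_t|\zeta_t|)$.

There are at most $|\mathcal X|/(M^2w)^d$ inner cells, so the sum of $m\bar n$ over them is at most $mT/M^{3d}\le(1+3/M)^dT$. Since $f(x_t)=Y_t-\zeta_t$,
$$\sum_{t\in\mathcal T}\big(f^\dagger-f(x_t)\big)\le\theta h|\mathcal T|+(1-\theta)(1+3/M)^dhT+mN\big(2F+\max_t|\zeta_t|\big)+\sum_{t\in\mathcal T}\zeta_t .$$

*Local units.* The first step contributes at most $2Fpn_1=O(\Lambda+J)=O(\Lambda/h)$. If step $j+1$ begins, then $\max_{A_j}f_j+r_j\ge f^\dagger$. Every $x\in A_{j+1}$ then has $f_j(x)\ge f^\dagger-3r_j$, and (7) gives
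$$f^\dagger-f(x)\le4r_j+D_j.$$
Step $j+1$ lasts at most $pn_{j+1}\le8pn_j$ rounds. Over all units, the terms $D_j$ thus contribute at most $8p\,\Xi$.

For $j\ge J$ we have $4r_j\le24p\eta\le\theta h$, provided $M$ is large. Over all units, these terms contribute at most $\theta h(T-|\mathcal T|)$.

For $j<J$ we have $4r_j\le24p\,2^{-j}$. For each unit, these terms contribute at most
$$\sum_{j<J}192p^2n_j2^{-j}=O\Big(\sum_{j<J}2^j(\Lambda+J-j)\Big)=O(2^J\Lambda)=O(\Lambda/h).$$
Adding all contributions proves the lemma. ∎

### B.2 Proof of Lemma 10

The exact constant enters through the following lemma, proved in Section B.5.

**Lemma 13.** *Fix $\beta\in(0,1]$ and $\varepsilon'>0$. There are $C_1$ and $M_1$ such that, for each $M\ge M_1$, the following holds eventually. For every cell $Q$ and every $x\in Q$, there are real weights $(\omega_z)_{z\in Z_Q}$ with*
$$\sum_z\omega_z=1,\qquad\sum_z|\omega_z|\le C_1,\qquad\sum_z\omega_z^2\le(1+\varepsilon')(1-\alpha)G(\beta M)^{-d},$$
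*and such that, for all $f\in\mathcal H$,*
$$\Big|f(x)-\sum_z\omega_zf(z)\Big|\le(1+\varepsilon')\,\alpha\beta^\nu h\,\|f\|/B.$$

Fix a maximizer $x^*\in\mathcal X$ and a cell $Q$ containing it. Among the $M^{3d}$ small cubes of $Q$, fix a cube $E$ containing $x^*$. At any time, either the pooled unit of $Q$ or the local unit of $E$ exists. It suffices to show that both keep an index of at least $f^\dagger$.

*The pooled unit.* Take the weights of Lemma 13 at $x^*$, with $\beta:=\rho^{-1/(\nu+d)}$. Put $\iota:=C_1/M$, and take $M$ large enough that $\iota<1$. Let $W_n$ be the sum of $\omega_{x_t}\zeta_t$ over the first $n$ steps of the unit.

If (4) holds after step $n$, then $\sum_z\omega_z\bar Y_z\le\bar Y_Q+\iota b_n$. The index therefore satisfies
$$\bar Y_Q+b_n\ge f^*-(1+\varepsilon')\alpha\rho\beta^\nu h+\frac{W_n}n+(1-\iota)b_n. \tag{8}$$

Let $y:=\ln(8/\delta)$ and $v:=(1-\iota)(1-\theta)h\bar n$. Apply Lemma 6 with $\lambda=y/v$, taking $g_t=-\omega_{x_t}$ in the unit's rounds and $g_t=0$ otherwise. With probability at least $1-\delta/8$, we have $W_n\ge-v-un$ for all $n$, where
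$$u:=\frac{y\sigma^2\sum_z\omega_z^2}{2v}\le\frac y\Lambda\cdot\frac{1+\varepsilon'}{1-\iota}\,(1-\theta)\beta^{-d}h .$$
The inequality uses (6) and $1-\alpha=2(1-\theta)$.

Since $(1-\iota)b_n=(1-\iota)\theta h+v/n$, the terms $v/n$ cancel in (8). The index is thus at least
$$f^*-h\Big[(1+\varepsilon')\alpha\rho\beta^\nu+\frac y\Lambda\cdot\frac{1+\varepsilon'}{1-\iota}(1-\theta)\beta^{-d}-(1-\iota)\theta\Big].$$
Now $\rho\beta^\nu=\beta^{-d}=\rho^{d/(\nu+d)}$ and $\alpha+1-\theta=\theta$. Choose $\varepsilon'$ small, then $M$ large, then $\Lambda$ large. The bracket is then at most $\theta(\rho^{d/(\nu+d)}-1)+\varepsilon$, so the index is at least $f^\dagger$.

*The local unit.* Call the $n_j$ consecutive pulls of one point a *batch*, and let $W$ be the sum of its noise. We set $\zeta_t=0$ for $t>T$. Given the history before the batch, for $x\ge0$,
$$\mathbb P\big(|W|\ge n_j(2^{-j}+\eta)+x\big)\le2\exp\Big(-\frac{n_j4^{-j}}{2\sigma^2}-\frac{\eta x}{\sigma^2}\Big)\le2\delta^2e^{-|j-J|}e^{-\eta x/\sigma^2}. \tag{9}$$
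Hence all $D_j$ of the unit of $E$ vanish, except with probability at most $6p\delta^2$. Eventually this is at most $\delta/8$.

Suppose that they vanish and that $x^*\in A_j$. By (7), $f_j(x^*)\ge f^*-r_j\ge\max_{A_j}f_j-2r_j$. So $x^*\in A_{j+1}$, and the index is at least $f^*\ge f^\dagger$. Induction on $j$ completes the proof. ∎

### B.3 Proof of Lemma 11

Put $\kappa:=1/(16\rho M)$, and write $\operatorname{osc}$ for the maximum minus the minimum. Call an inner cell *flat* if
$$\operatorname{osc}_{Q^+}f\le\kappa\big(f^*-\max_{Q^+}f+h\big).$$
The next lemma is proved in Section B.6.

**Lemma 14.** *Uniformly over $\|f\|\le\rho B$, only $o(N)$ inner cells are not flat.*

Call an inner cell *noisy* if, for some $z\in Z_Q$ and some $n$, the first $n$ noise terms of its pooled unit at $z$ have an average of absolute value at least $b_n/(4M)$.

*On $\Omega$, a flat cell that is not noisy is never split.* Suppose that its unit completes step $n$. If $n\ge2$, the unit was selected after step $n-1$, so
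$$f^\dagger\le\max_{Q^+}f+2b_{n-1}\le\max_{Q^+}f+4b_n.$$
Since $f^*-f^\dagger\le\rho h$ and $h\le2b_n$, it follows that
$$f^*-\max_{Q^+}f+h\le8\rho\,b_n .$$
Eventually this also holds for $n=1$, because the left side is at most $2F+h$ and $b_1\to\infty$ by (6). Flatness gives $\operatorname{osc}_{Q^+}f\le b_n/(2M)$. The noise adds less than $b_n/(2M)$ to the range of the $\bar Y_z$, so (4) holds.

*Few cells are noisy.* Write $nb_n/(4M)=u'n+v'$, with $u':=\theta h/(4M)$ and $v':=(1-\theta)h\bar n/(4M)$. By (6),
$$2u'v'/\sigma^2=c_M\Lambda,\qquad c_M:=\theta G/(8M^{d+2}).$$
Let $K:=N/\sqrt\Lambda+\sqrt N=o(N)$. Fix a set of at least $K$ inner cells, with one grid point and one sign for each. There are at most $(1+2m)^N$ such choices.

Define $g_t$ as follows. If the pooled unit of one of these cells pulls its chosen point at round $t$, and the signed noise sum there has not yet reached the line $u'n+v'$, let $g_t$ be the chosen sign. Otherwise let $g_t=0$.

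If all chosen sums reach the line, then $\sum_tg_t\zeta_t\ge u'\sum_tg_t^2+Kv'$. By Lemma 6 with $\lambda=2u'/\sigma^2$, this has probability at most $e^{-c_M\Lambda K}$. The probability that at least $K$ cells are noisy is therefore at most
$$\exp\big(N\ln(1+2m)-c_MN\sqrt\Lambda-c_M\sqrt N\Lambda\big).$$
Eventually this is at most $\delta/8$, since both $N$ and $\Lambda$ tend to infinity.

*Few cells are not inner.* Such cells lie within distance $O(w)$ of $\partial\mathcal X$, which is a compact null set. Their total volume tends to zero, so there are $o(N)$ of them.

Each split creates at most $M^{3d}$ local units. Together with Lemma 14, this proves the lemma. ∎

### B.4 Proof of Lemma 12

By a union bound, $\max_{t\le T}|\zeta_t|\le\sigma\sqrt{2\ln(16T/\delta)}$ except with probability $\delta/8$. By (3), $\ln T=\ln\Lambda+O(\ln(1/h))$. The first term of $V$ is then $O\big(N\sqrt{\Lambda+\ln(1/h)}\big)=o(N\Lambda/h)$.

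By Lemma 6, $\sum_{t\in\mathcal T}\zeta_t\le\sigma\sqrt{2T\ln(8/\delta)}$ except with probability $\delta/8$. This is $o(hT)$, since $(hT)^2\asymp TN\Lambda$.

Finally, $\Xi$ is at most the sum over all batches of the excess $X:=(|W|-n_j(2^{-j}+\eta))_+$. Let $\lambda:=\eta/(2\sigma^2)$. Integrating (9) gives
$$\mathbb E\big[e^{\lambda X}\mid\text{history before the batch}\big]\le1+2\delta^2e^{-|j-J|}\le\exp\big(2e^{-|j-J|}\big).$$
So the running product of $\exp(\lambda X-2e^{-|j-J|})$ over successive batches is a supermartingale.

There are at most $M^{3d}N$ local units, each with at most $p$ batches per step. The terms $2e^{-|j-J|}$ therefore sum to at most $6pM^{3d}N$. By Markov's inequality, except with probability $\delta/8$,
$$\Xi\le\frac{2\sigma^2}\eta\big(6pM^{3d}N+\ln(8/\delta)\big)=O\Big(\frac{N+\Lambda}h\Big)=o\Big(\frac{N\Lambda}h\Big).$$
We conclude with (6). ∎

### B.5 Proof of Lemma 13

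*A smooth kernel.* By (5) and a change of variables, the function $\chi(\xi)=\chi_*(\beta\xi)$ satisfies
$$(2\pi)^{-d}\!\int\chi^2=(1-\alpha)G\beta^{-d},\qquad(2\pi)^{-d}\!\int(1-\chi)^2|\xi|^{-2s}d\xi=\alpha G\beta^{2\nu}. \tag{10}$$
Using smooth radial cutoffs, modify $\chi$ to equal $1$ near the origin and $0$ outside a large ball. By dominated convergence, we can do this so that each integral is strictly less than $1+\varepsilon'$ times its value in (10).

Now $\chi$ is smooth, even and compactly supported. Hence $\chi(\xi)=\int K(u)e^{i\xi\cdot u}du$ for a real Schwartz function $K$. Since $\chi=1$ near the origin, $\int KP=P(0)$ for every polynomial $P$.

*Discretization.* For $z\in\frac wM\mathbb Z^d$, put $u_z:=(z-x)/w$. These points form a translate of $M^{-1}\mathbb Z^d$. Define
$$\omega_z:=M^{-d}\Big(K(u_z)\mathbf 1\{|u_z|_\infty\le M\}+P_0(u_z)\mathbf 1\{|u_z|_\infty\le1\}\Big).$$
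These weights vanish outside $Z_Q$. We choose $P_0\in\mathcal P$ so that
$$\sum_z\omega_zP(u_z)=P(0)\qquad\text{for all }P\in\mathcal P. \tag{11}$$

Condition (11) is a square linear system in the coefficients of $P_0$. As $M\to\infty$, its matrix tends to the Gram matrix of the monomials on $[-1,1]^d$, which is invertible. Its right side tends to zero, because the Riemann sums of $KP$ tend to $P(0)$. Both limits are uniform over translates of the grid. So $P_0$ exists for large $M$, and it tends to zero uniformly.

Put $\Psi(\xi):=1-\sum_z\omega_ze^{i\xi\cdot u_z}$. The following statements hold uniformly over translates as $M\to\infty$:

- $\sum_z|\omega_z|(1+|u_z|^q)$ stays bounded;
- $M^d\sum_z\omega_z^2\to\int K^2=(2\pi)^{-d}\int\chi^2$;
- $\Psi(\xi)\to1-\chi(\xi)$ for each $\xi$.

Together with (11), the first two statements give the three conditions on the weights.

By (11) and Taylor's formula, $|\Psi(\xi)|\le C\min\{1,|\xi|^q\}$, with $C$ independent of $M$ and $x$. The function $\min\{1,|\xi|^{2q}\}|\xi|^{-2s}$ is integrable, because $q\ge s>d/2$. By dominated convergence, for all large $M$ and all $x$,
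$$(2\pi)^{-d}\int|\Psi(\xi)|^2|\xi|^{-2s}d\xi\le(1+\varepsilon')\alpha G\beta^{2\nu}. \tag{12}$$

*The bias.* Fourier inversion gives
$$f(x)-\sum_z\omega_zf(z)=(2\pi)^{-d}\int\hat f(\xi)e^{i\xi\cdot x}\Psi(w\xi)\,d\xi.$$
By the Cauchy–Schwarz inequality and a change of variables, its square is at most
$$\|f\|^2\,w^{2\nu}\,(2\pi)^{-d}\int|\Psi(\xi)|^2\,w^{-2s}S(\xi/w)\,d\xi .$$
By (1), $w^{-2s}S(\xi/w)$ tends to $c|\xi|^{-2s}$ as $w\to0$, and it is bounded by a constant times $|\xi|^{-2s}$. Dominated convergence and (12) show that, eventually and for all $x$, the square is at most
$$(1+\varepsilon')^2\|f\|^2w^{2\nu}c\,\alpha G\beta^{2\nu}.$$
By (2), $cGw^{2\nu}=\alpha h^2/B^2$, which gives the claimed bound. ∎

### B.6 Proof of Lemma 14

For $u>0$, let $\psi(u)$ be the supremum of the volume of $\{x\in[0,1]^d:|P(x)|\le u\}$ over all $P\in\mathcal P$ with $\max_{[0,1]^d}|P|=1$. Then $\psi(u)\to0$ as $u\to0$. To see this, take $u_n\to0$ and normalized $P_n$, and pass to a subsequence with $P_n\to P\ne0$. The set $\{|P_n|\le u_n\}$ lies in $\{|P|\le u_n+\max|P_n-P|\}$. The volume of the latter tends to that of $\{P=0\}$, which is zero.

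Fix an integer $L\ge2$. Group the lattice cubes of side $M^2w$ into cubic blocks of $L^d$ cubes. There are $(1+o(1))N/L^d$ blocks that meet $\mathcal X$. For each block, let $U$ be the concentric cube with twice the side. It contains $Q^+$ for every cell $Q$ of the block. The cubes $U$ fall into $2^d$ families with disjoint interiors, so Lemma 7 and (2) give
$$\sum_U\Big(\min_{P\in\mathcal P}\max_U|f-P|\Big)^2\le C_Lh^2,$$
where $C_L$ does not depend on $f$, $T$ or $\delta$.

Put $g:=f^*+h-f$. For all but at most $64C_L/\kappa^2$ blocks, there is a $P\in\mathcal P$ with $|g-P|\le\kappa h/8$ on $U$. Consider such a block and an inner cell $Q$ in it. We have $g\ge h$ on $Q^+$, and $Q$ is flat exactly when $\operatorname{osc}_{Q^+}g\le\kappa\min_{Q^+}g$.

If $\operatorname{osc}_{Q^+}P\le\frac\kappa2\min_{Q^+}|P|$, then
$$\operatorname{osc}_{Q^+}g\le\frac\kappa2\Big(\min_{Q^+}g+\frac{\kappa h}8\Big)+\frac{\kappa h}4\le\kappa\min_{Q^+}g,$$
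so $Q$ is flat.

The side of $Q^+$ is at most $1/L$ times the side of $U$. Since all norms on $\mathcal P$ are equivalent,
$$\operatorname{osc}_{Q^+}P\le\frac{C_2}L\max_U|P|,$$
where $C_2$ depends only on $d$ and $q$. If $Q$ is not flat, then $P\neq0$ and
$$\max_{Q}|P|\le\Big(\frac2\kappa+1\Big)\operatorname{osc}_{Q^+}P\le\frac{3C_2}{\kappa L}\max_U|P|.$$
Comparing volumes, the block contains at most $(2L)^d\psi(3C_2/(\kappa L))$ such cells.

The number of inner cells that are not flat is therefore at most
$$\frac{64C_LL^d}{\kappa^2}+(1+o(1))\,2^d\,\psi\Big(\frac{3C_2}{\kappa L}\Big)N.$$
Divide by $N$, take the upper limit with $L$ fixed, and then let $L\to\infty$. ∎

## Appendix C. Proof of Theorem 5

The lower bound is part of Theorem 1. For the upper bound, fix $\varepsilon\in(0,1/2)$ and put $F:=B\sqrt{k(0,0)}$.

Run Pool-and-Split with horizon $\lfloor(1-\varepsilon)T\rfloor$ and failure probability $\delta/2$. Let $\mu$ be the empirical distribution of its actions. By Theorem 2 and (3), with probability at least $1-\delta/2$,
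$$f^*-\int f\,d\mu\le(1+o(1))\,\frac{1+\varepsilon}{1-\varepsilon}\,h .$$

A local unit begins step $j+1$ only if $n_j\le T$. It therefore makes $O(\ln(T/\Lambda))=O(\ln(1/w))$ steps, and $\mu$ has $O(w^{-d}\ln(1/w))$ support points. Choose a deterministic integer $H=O(\ln(1/w))$ such that this number is at most $2^H$.

While the support of $\mu$ has more than one point, do the following.

1. Divide the support into two parts whose sizes differ by at most one.
2. For each part, play $n$ points drawn independently from $\mu$ conditioned on that part, where
$$n:=\Big\lceil\frac{8(\sigma^2+F^2)H^2\ln(8H/\delta)}{\varepsilon^2h^2}\Big\rceil .$$
3. Replace $\mu$ by the conditional distribution with the larger average reward.

This ends after at most $H$ repetitions, and we recommend the remaining point.

By Hoeffding's lemma, each reward is sub-Gaussian around the mean of its part, with variance proxy $\sigma^2+F^2$. So all of the at most $2H$ averages are accurate to within $\varepsilon h/(2H)$, except with probability $\delta/2$. One of the two parts always has mean at least $\int f\,d\mu$. Each repetition thus lowers $\int f\,d\mu$ by at most $\varepsilon h/H$, and the total loss is at most $\varepsilon h$.

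The tournament uses $O(H^3(\Lambda+\ln H)/h^2)$ rounds. By (2), $T\asymp\Lambda w^{-d}/h^2$, so this is $o(T)$ and eventually fits in the remaining rounds. With probability at least $1-\delta$,
$$\mathrm{Err}_T\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon+o(1)\Big)h.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix D. Proof of Theorem 1

We prove the statement with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon\in(0,1/2)$.

*The bump.* Let $K_*$ be the function with Fourier transform $\chi_*$. By (5), $\max K_*=K_*(0)=G$. Define
$$\varphi(u):=(1-\varepsilon)\,\frac hG\,K_*(u/w).$$
Then $\max\varphi=\varphi(0)=(1-\varepsilon)h$. By (2) and (5),
$$\int\varphi^2=(1-\varepsilon)^2\,\frac{(1-\alpha)h^2w^d}G=(1-\varepsilon)^2\tau .$$
A change of variables gives
$$\|\varphi\|^2=(1-\varepsilon)^2\frac{h^2}{G^2w^{2\nu}}\,(2\pi)^{-d}\int\chi_*(\xi)^2\frac{w^{2s}}{S(\xi/w)}\,d\xi .$$
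The ratio $w^{2s}/S(\xi/w)$ tends to $|\xi|^{2s}/c$. For $w\le1$ it is at most a constant times $1+|\xi|^{2s}$, because $S$ is continuous, positive and satisfies (1). Dominated convergence, (5) and (2) give $\|\varphi\|\to(1-\varepsilon)B$. Eventually, every translate $f_x:=\varphi(\cdot-x)$ has norm at most $B$.

*A poorly sampled location.* Fix a policy and a recommendation rule. Let $\mathbb P_0$ and $\mathbb P_x$ be the laws of the interaction for the functions $0$ and $f_x$. For $x\in\mathcal X$, put
$$I_x:=\frac1{2\sigma^2}\sum_{t\le T}f_x(x_t)^2,\qquad \mathcal A_x:=\big\{I_x\le(1-\varepsilon)\Lambda,\ \ f_x(\hat x)\le\varepsilon h\big\}.$$

Fix any trajectory and draw $x$ uniformly from $\mathcal X$. The mean of $I_x$ is at most
$$\frac{T\int\varphi^2}{2\sigma^2|\mathcal X|}=(1-\varepsilon)^2\Lambda.$$
By Markov's inequality, the first condition in $\mathcal A_x$ holds with probability at least $\varepsilon$. The second fails with probability at most $\tau/(\varepsilon^2h^2|\mathcal X|)=O(w^d)$. By Fubini's theorem, eventually there is an $x\in\mathcal X$ with $\mathbb P_0(\mathcal A_x)\ge\varepsilon/2$. Fix this $x$.

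*Change of measure.* We use the likelihood ratio argument of Lai and Robbins (1985). We have
$$\frac{d\mathbb P_x}{d\mathbb P_0}=e^{W-I_x},\qquad W:=\sigma^{-2}\sum_{t\le T}f_x(x_t)Y_t .$$
Let $W'$ be the same sum restricted to the rounds $t$ with $\sum_{i\le t}f_x(x_i)^2\le2\sigma^2\Lambda$. Under $\mathbb P_0$, it is a sum of martingale differences with variance at most $2\Lambda$. It equals $W$ on $\mathcal A_x$. By Chebyshev's inequality, eventually,
$$\mathbb P_0(W'<-\varepsilon\Lambda/2)\le\frac8{\varepsilon^2\Lambda}\le\frac\varepsilon4.$$
It follows that, eventually,
$$\mathbb P_x(\mathcal A_x)\ge\frac\varepsilon4\,e^{-(1-\varepsilon/2)\Lambda}>e^{-\Lambda}=\delta.$$

*The losses on $\mathcal A_x$.* For the function $f_x$, the event $\mathcal A_x$ implies $\mathrm{Err}_T\ge(1-2\varepsilon)h$. By the Cauchy–Schwarz inequality, it also implies
$$R_T=(1-\varepsilon)hT-\sum_{t\le T}f_x(x_t)\ge(1-\varepsilon)hT-\sigma\sqrt{2T\Lambda}.$$
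By (2), $\sqrt{T\Lambda}/(hT)=O(w^{d/2})\to0$. Hence $R_T\ge(1-2\varepsilon)hT$ on $\mathcal A_x$, eventually. ∎
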